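# Limits of rate splitting for unassisted fully quantum channels

Claude

*Autonomous unpublished manuscript*

## Abstract

Chakraborty, Nema and Sen extended rate splitting and successive cancellation to the transmission of quantum information over multiple access and interference channels. For classical multiple access channels these techniques match simultaneous decoding. We show that in the quantum case they do not, and we determine the worst-case loss.

For $K$ senders with $m$ input qubits each, the single-letter sum rate of unassisted rate splitting is at most $(K-1)m/2$ below that of simultaneous decoding. This is tight up to $O(\log(Km))$, on a channel where unassisted single-letter rate splitting gives exactly zero for all control states, splits and decoding orders. For any fixed block length and any fixed amount of borrowed entanglement, there is a two-sender channel on which rate splitting gives almost nothing although the single-letter pentagon is arbitrarily large.

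For an explicit channel with qubit inputs and maximally entangled control states, we find to within one ebit how much entanglement must be borrowed to reach the sum capacity with $k$ decoding layers. For these control states, no split brings the unassisted one-shot region of Chakraborty, Nema and Sen close to the one-shot pentagon.

## 1 Introduction

In a multiple access channel, independent senders Alice and Bob talk to one receiver, Charlie. For a classical channel, each product input distribution gives a pentagon of achievable rates. Its corners are reached by *successive cancellation*: Charlie decodes one message and uses it as side information for the other. Grant, Rimoldi, Urbanke and Whiting [2] showed that the rest of the pentagon needs no new decoder. Alice poses as two senders, whose symbols are merged by a fixed function, and Charlie decodes Bob between them. This is *rate splitting*, and classically it loses nothing.

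For quantum messages over a quantum multiple access channel (QMAC), Yard, Hayden and Devetak [3] and Horodecki, Oppenheim and Winter [4] established a similar pentagon in terms of coherent information. A corner may now have a negative coordinate, which means that a sender has to invest entanglement [4].

Chakraborty, Nema and Sen [1] developed rate splitting for this setting, and derived one-shot inner bounds for the QMAC and the quantum interference channel (QIC). Their one-shot QMAC region lies inside the pentagon. A split can also create a negative rate, so to recover the pentagon over $n$ channel uses they borrow $O(\sqrt n)$ ebits and recycle them through $\sqrt n$ blocks. Colomer and Winter [5] and Sen [6] later reached the one-shot pentagon by simultaneous decoding.

One may ask whether a better split would remove these shortcomings. We allow every sender to split into any number of layers by any isometry, and allow Charlie any decoding order. The shortcomings remain.

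1. **The classical theorem fails for qubits** (Theorem 5.2). There is a channel whose capacity region is the pentagon with corners $(1,0.002)$ and $(0.002,1)$. Unassisted single-letter rate splitting misses every point of the dominant face at which both rates exceed $0.054$.

2. **The worst-case loss is half an input for each additional sender** (Theorem 6.3). With $K$ inputs of $m$ qubits, the largest gap between the single-letter sum rates of simultaneous decoding and unassisted rate splitting is $(K-1)m/2-O(\log(Km))$.

3. **No fixed block length or loan suffices for all channels** (Theorem 6.5). Given $\ell$, $R$ and $\delta>0$, some two-sender channel has $(R,R)$ in a single-letter pentagon, while rate splitting on blocks of $\ell$ uses, with $R$ borrowed ebits per block, yields at most $\delta$ qubits per block.

4. **Loans trade against layers at an exact rate** (Theorem 7.1). Consider the channel that delivers two qubits with probability $q<1/2$ and otherwise measures them in the Bell basis. With maximally entangled control states on $n$ uses, the least loan that reaches the sum capacity with $k\ge2$ layers is $2qn/((1-2q)^{1-k}-1)$, up to one ebit. Corollary 7.2 gives the corresponding obstruction for the one-shot bound of [1].

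The first three results cover all control states, while the fourth fixes the control state. All four concern the rates that the method provides, and are not converses for arbitrary codes.

The obstruction is that the first layer must be decoded without help. A classical layer can always start, since mutual information is nonnegative. A quantum layer may have to start in debt.

**Related Works:** Dutil [7] compared the catalytic entanglement needed by simultaneous and successive state merging. Karumanchi, Mancini, Winter and Yang [8] found unitaries that are antidegradable for every state of a helper, and showed that a helper who entangles different uses can do better. This is the closest precursor of our second result, which needs such a property for all senders at once together with a nearly optimal single-letter sum rate. Cubitt et al. [9] showed that no fixed block length detects quantum capacity. In our third result, by contrast, one letter already detects a large capacity. The random construction uses the concentration method of [10], and the achievability half of the fourth result uses the idea of reinvesting entanglement in growing rounds, as in [11]. We know of no earlier lower bound on the loss that covers all splitting isometries.

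## 2 Organisation of the Paper

Section 3 collects standard facts, and Section 4 defines the rates being compared. Section 5 gives the qubit example. Section 6 determines the worst-case loss for the QMAC, and then treats longer blocks and the QIC. Section 7 studies many channel uses and the one-shot bound. The random construction is analysed in the Appendix.

## 3 Preliminaries

### 3.1 Notation

All systems are finite dimensional, logarithms are to base 2, and constants in $O(\cdot)$ are absolute unless stated otherwise. We write $h$ for the binary entropy and $\pi$ for a maximally mixed state. The channel $p\,\mathcal N\oplus(1-p)\mathcal M$ applies $\mathcal N$ with probability $p$ and $\mathcal M$ otherwise, and tells the receiver which.

The coherent information is
$$I(S\rangle C)=H(C)-H(SC)=I(S:C)-H(S).$$
It is convex in the state, does not increase when $C$ is processed, and is at most $\min\{H(S),H(C)\}$. It obeys the chain rule $I(ST\rangle C)=I(S\rangle C)+I(T\rangle SC)$. If $C$ includes a classical register, it is the average over the values of that register. In particular, $I(S\rangle Y)\le0$ for classical $Y$.

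**Definition 3.1 [Erasing channel].** A channel is *$\gamma$-erasing* if it is a mixture of a constant channel, with weight $(1+\gamma)/2$, and some other channel.

By convexity, the output $C$ of such a channel satisfies, for any input state and any reference $S$,
$$I(S\rangle C)\le-\tfrac{1+\gamma}2H(S)+\tfrac{1-\gamma}2H(S)=-\gamma H(S).\tag{1}$$

### 3.2 Miscellaneous Useful Facts

**Fact 3.2 [Uncertainty relation [12]].** If $X$ and $Z$ are the outcomes of measuring $A$ in two mutually unbiased bases, then $H(X|C)+H(Z|C)\ge\log|A|+H(A|C)$.

Taking $Z$ to be an eigenbasis of the state of $A$ gives $H(Z)=H(A)$. Hence, as in [13] for maximally mixed states,
$$I(X:C)+I(Z:C)\le I(A:C).\tag{2}$$

**Fact 3.3 [Continuity [14]].** If $\frac12\|\rho-\rho'\|_1\le\epsilon$, then $|H(X|Z)_\rho-H(X|Z)_{\rho'}|\le2\epsilon\log|X|+(1+\epsilon)h(\frac{\epsilon}{1+\epsilon})$, whatever the dimension of $Z$.

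**Fact 3.4 [Concentration [15, Theorem 5.17]].** If $V$ is a Haar random $D\times D$ unitary and $f$ is 1-Lipschitz in the Hilbert–Schmidt norm, then $\Pr[|f(V)-\mathbb Ef|\ge t]\le2e^{-(D-2)t^2/24}$.

**Fact 3.5 [Smoothing].** Let $I^\epsilon_{\min}(S\rangle C)=-H^\epsilon_{\max}(S|C)$, as in [1]. For $\epsilon\le1/2$ there is a normalised state $\rho'$ within purified distance $\epsilon$ of $\rho$ such that $I^\epsilon_{\min}(S\rangle C)_\rho\le I(S\rangle C)_{\rho'}+1$.

To see this, normalise the optimal smoothed state, whose trace is at least $1-\epsilon^2$, and use $H_{\max}\ge H$ [16].

## 4 Rate Regions: Definitions and Previous Work

Let $\mathcal N$ have inputs $A'_1,\dots,A'_K$ and output $C$, and let $E$ be the environment of a Stinespring dilation. A *control state* $\sigma$ is a product of pure states on $A_iA_i'$, one for each sender. Entropies involving $C$ or $E$ are evaluated after the channel acts. For two senders we write $AA'$ and $BB'$.

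**Definition 4.1 [Simultaneous decoding region].** $\mathcal P(\sigma)$ is the set of nonnegative $(Q_1,\dots,Q_K)$ such that
$$\sum_{i\in U}Q_i\le I(A_U\rangle A_{U^c}C)\qquad\text{for all }U\subseteq[K].$$
$R_{\rm joint}(\mathcal N)$ is the supremum of $\sum_iQ_i$ over all these regions.

Interior points of $\mathcal P(\sigma)$ are achievable without entanglement assistance [3, 4, 5]. For two senders, the capacity region is the closure of the regularised union of these pentagons [3, Theorem 2].

**Definition 4.2 [Layered scheme].** A *layered scheme* consists of:

- a control state;
- for each sender, an isometry dividing $A_i$ into some layers and an undecoded remainder;
- an ordering $X_1,\dots,X_k$ of the layers of all the senders.

The rate of layer $j$ and the running total are
$$r_j=I(X_j\rangle X_1\cdots X_{j-1}C),\qquad F_j=r_1+\dots+r_j=I(X_1\cdots X_j\rangle C),$$
with $F_0=0$. A sender's rate is the sum of the rates of her layers. The *total rate* is $F_k$, and the *loan* is $\Lambda=\max_{0\le j\le k}(-F_j)$.

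The scheme is *unassisted* if all $r_j\ge0$. $R_{\rm split}(\mathcal N)$ is the supremum of the total rate over unassisted schemes.

The protocol of [1] has the three layers $A_0,B,A_1$. In the iid limit, a layer that sends $Q$ qubits and consumes $e$ ebits must satisfy $Q-e\le r_j$. Even if every transmitted qubit is reused as an ebit, the initial stock must therefore be at least $\Lambda$. We omit the further encoding constraints of [1] and let the senders pool their ebits. Both choices only strengthen our impossibility results.

A scheme for $\mathcal N$ is called *single-letter*. A scheme for $\mathcal N^{\otimes\ell}$ may use control states and splits that are entangled across the $\ell$ uses.

For two senders, $S$ and $T$ will always denote the layers of Alice and Bob decoded up to a given stage, so that $F=I(ST\rangle C)$. We use two observations repeatedly. The state of $SA'TB'$ is a product across $SA':TB'$, and each layer changes only one of $S$ and $T$.

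## 5 Limits of Rate Splitting I

We begin with a small example in which both corners of the pentagon are positive.

### 5.1 The Bell Channel

**Definition 5.1 [Bell channel].** Let $\mathcal B_q=q\,\mathrm{id}\oplus(1-q)\,\mathrm{Bell}$. The inputs $A',B'$ are qubits, and $\mathrm{Bell}$ measures them in the Bell basis and outputs the classical result $Y$.

If Bob's input is maximally mixed, $Y$ is uniform and independent of Alice's reference. With EPR control states, $Y$ tells Charlie which Bell state $AB$ is in. For these control states,
$$I(A\rangle C)=2q-1,\qquad I(A\rangle BC)=1,\qquad I(AB\rangle C)=2q,\tag{3}$$
and symmetrically for Bob.

Over $n$ uses, Charlie receives classical data and on average $2qn$ qubits. Thus $I(AB\rangle C)\le2qn$ for every control state, and the capacity region is
$$0\le Q_A,Q_B\le1,\qquad Q_A+Q_B\le2q.$$

**Theorem 5.2.** Let $q=\frac12+\eta$ with $0<\eta<\frac12$. Suppose $Q_A+Q_B=2q$ and $(Q_A,Q_B)$ is a limit of rate pairs of unassisted single-letter schemes for $\mathcal B_q$. Then $\min\{Q_A,Q_B\}\le54\eta$.

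The example in the Introduction is $\eta=0.001$. The proof rests on the fact that a qubit cannot be divided into two nearly independent parts unless one of them is nearly pure.

**Lemma 5.3 [Indivisibility of a qubit].** Let $S\bar SA'$ be pure, where $A'$ is a qubit with eigenvalues $\frac12\pm\zeta$ and $0\le\zeta\le\frac14$. Then
$$I(S:\bar S)\ge\tfrac34\min\{H(S),H(\bar S)\}-h(\zeta).$$

*Proof.* Let $1-t$ and $1-\bar t$ be the largest eigenvalues of $S$ and $\bar S$. Then $H(S)\ge h(\min\{t,\frac12\})$, and likewise for $\bar S$. The product of the two top eigenvectors has weight at least $1-t-\bar t$ in the state of $S\bar S$, whose largest eigenvalue is $\frac12+\zeta$. Hence $t+\bar t\ge\frac12-\zeta$. Also $I(S:\bar S)\ge H(S)+H(\bar S)-1$.

If $t,\bar t\ge\frac14$, the smaller entropy $\mu$ is at least $h(\frac14)>\frac45$, and so $2\mu-1\ge\frac34\mu$.

Otherwise, by symmetry, let $t<\frac14$. Then
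$$H(\bar S)\ge h(\tfrac12-\zeta-t)\ge h(\tfrac12-t)-h(\zeta).$$
The function $h(\frac12-t)+\frac14h(t)-1$ is concave and is nonnegative at $t=0$ and $t=\frac14$, hence between them. Therefore $H(\bar S)-1\ge-\frac14H(S)-h(\zeta)$, which gives the claim. ∎

### 5.2 Proof of Theorem 5.2

Take a sequence of schemes whose rates converge to $(Q_A,Q_B)$. The measured branch contributes nothing positive to $F_k$, so $F_k\le q(H(A')+H(B'))$. Both input states therefore tend to $\pi$. Below, $o(1)$ tends to zero along the sequence, uniformly over the stages of decoding.

**The Basic Inequality.** Let $\bar S$ and $\bar T$ be everything not yet decoded at a given stage. Put
$$u=I(S:A'),\quad v=I(T:B'),\quad\alpha=I(S:\bar S),\quad\beta=I(T:\bar T).$$
Purity gives $2H(S)=u+\alpha$ and $2H(T)=v+\beta$. Since $I(ST:C)=q(u+v)+(1-q)I(ST:Y)$,
$$2F+\alpha+\beta=2\eta(u+v)+(1-2\eta)I(ST:Y).$$
Fact 3.3 gives $I(S:Y)=o(1)$, and data processing gives $I(T:Y|S)\le I(T:SA'B')=v$. The same holds with the senders exchanged. As $u,v\le2$,
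$$2F+\alpha+\beta\le8\eta+\min\{u,v\}+o(1).\tag{4}$$

**Before the Jump.** Call Alice *early* if $H(S)\le H(\bar S)$, and similarly for Bob. Both are early at stage 0. For an early Alice, Lemma 5.3 gives $\alpha\ge\frac38(u+\alpha)-o(1)$, that is, $u\le\frac53\alpha+o(1)$. For an early Bob, $v\le\frac53\beta+o(1)$.

When both are early, (4) and $\min\{u,v\}\le(u+v)/2$ yield
$$2F+\tfrac16(\alpha+\beta)\le8\eta+o(1).$$
Since $F\ge0$, this gives $\beta\le48\eta+o(1)$. It also gives $F\le4\eta+o(1)$. But $F_k\to1+2\eta>4\eta$, so far enough along the sequence some sender must cease to be early.

**The Jump.** Consider the first stage at which this happens, say to Alice. The quantities $v,\beta$ are unchanged from the previous stage. By (4),
$$2F+\alpha\le8\eta+v-\beta+o(1)\le8\eta+\tfrac23\beta+o(1)\le40\eta+o(1).$$
Lemma 5.3 now gives $H(\bar S)\le\frac43\alpha+o(1)$.

Alice's layers up to this stage carry at most $F$, because Bob's rates are nonnegative. A later layer $X$ of hers, preceded by her layers $S'$, has rate at most
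$$I(X\rangle S'A')=H(S'A')-H(S'XA')$$
by data processing. These bounds telescope to at most $H(SA')=H(\bar S)$. Her total rate is therefore at most
$$F+\tfrac43\alpha+o(1)\le\tfrac{160}3\eta+o(1).\qquad∎$$

## 6 Limits of Rate Splitting II

We now turn to large inputs, where the entire sum rate can be lost.

### 6.1 The QMAC

Our examples use a channel that hides each sender whatever the others do, but whose joint coherent information is only about $-m$. The construction is given in the Appendix.

**Proposition 6.1 [Hiding channel].** Let $K\ge2$, $m\ge1$ and $1\le r\le2^m$ be integers, and let $0<\epsilon<\frac12$. There is a channel $\mathcal M$ with $K$ inputs of $m$ qubits and the following properties.

1. Fix senders $i\ne j$, a state $\tau^{TA_j'}$ with $|T|\le r$, and a product state of the inputs other than $i,j$. The resulting channel from $A_i'$ to $TC$ is a mixture, with weight $1-\epsilon$, of the constant channel with output $\tau^T\otimes\pi^C$ and some other channel.
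2. For maximally entangled control states, $I(A_U\rangle A_{U^c}C)$ depends only on $|U|$, and
$$I(A_{[K]}\rangle C)\ge-m-\log r-O(\log(K/\epsilon)).$$

**Corollary 6.2.** Let $\mathcal N=q\,\mathrm{id}\oplus(1-q)\mathcal M$, and suppose $(1-q)(1-\epsilon)=(1+\gamma)/2$ with $\gamma>0$. The channels obtained from $\mathcal N$ as in property 1 are $\gamma$-erasing. For the maximally entangled control state $\sigma$,
$$g:=I(A_{[K]}\rangle C)\ge qKm-(1-q)(m+\log r)-O(\log(K/\epsilon)).$$
If $g\ge0$, then $(g/K,\dots,g/K)\in\mathcal P(\sigma)$.

*Proof.* Only the last claim needs an argument. We have $I(A_U\rangle A_{U^c}C)=H(A_U|E)$. This function of $U$ is submodular, vanishes on the empty set and depends only on $|U|$. It is therefore concave in $|U|$, and at least $|U|g/K$. ∎

**Theorem 6.3.** Let $K\ge2$ and $m\ge1$.

(a) Every channel with $K$ inputs of dimension at most $2^m$ satisfies
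$$R_{\rm joint}-R_{\rm split}\le\frac{(K-1)m}2.$$

(b) Some such channel satisfies
$$R_{\rm split}=0,\qquad R_{\rm joint}\ge\frac{(K-1)m}2-O(\log(Km)).$$

*Proof.* **The Upper Bound.** Call sender $i$ *active* if $H(A_i)>0$. We show by induction on $t\ge1$ that every control state with at most $t$ active senders satisfies
$$I(A_{[K]}\rangle C)\le R_{\rm split}+(t-1)m/2.$$
For $t=1$, decode the active sender if her rate is nonnegative, and otherwise decode nothing.

Let $t\ge2$. If $I(A_i\rangle C)\ge0$ for all $i$, decode the senders in any order without splitting. Every rate is nonnegative by data processing, and the total is $I(A_{[K]}\rangle C)$.

Otherwise some active sender has $I(A_i:C)<H(A_i)\le m$. By (2), there is a basis measurement of $A_i$ whose outcome $W$ satisfies $I(W:C)\le m/2$. Each outcome leaves a control state with at most $t-1$ active senders. The average of their joint coherent informations is
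$$H(C|W)-H(E|W)\ge H(C)-\frac m2-H(E)=I(A_{[K]}\rangle C)-\frac m2.$$
Apply the induction hypothesis to the best outcome. The case $t=K$ proves (a).

**The Example.** Use Corollary 6.2 with $r=1$, $\epsilon=1/(2Km)$ and $q=\frac12-\epsilon$. Then $\gamma=\epsilon-2\epsilon^2>0$ and $g\ge(K-1)m/2-O(\log(Km))$. Since $R_{\rm joint}\ge\max\{0,g\}$, it remains to show that $R_{\rm split}=0$.

In any layered scheme, let $X_j$ be the first layer with nonzero entropy. The earlier layers are pure, so $r_j=I(X_j\rangle C)$. The other senders' inputs are in a product state, independent of the owner of $X_j$. Her channel to $C$ is thus $\gamma$-erasing, and (1) gives $r_j\le-\gamma H(X_j)<0$. In an unassisted scheme every layer must therefore be pure, and every rate is zero. ∎

### 6.2 Longer Blocks and Borrowed Entanglement

The extremal example lies just below a threshold. With maximally entangled control states each sender has $I(A_i\rangle C)\ge-1/K$, so a loan of one ebit gives total rate $g$. We now give up a constant factor to obtain an example that resists large loans, and then dilute it so that it resists longer blocks.

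Let $m$ be a multiple of 6. Let $\mathcal N$ be the channel of Corollary 6.2 with
$$K=2,\qquad q=\tfrac25,\qquad\epsilon=\tfrac1{12},\qquad r=2^{m/6}.$$
Then $\gamma=\frac1{10}$ and $g\ge m/10-O(1)$. Define
$$\mathcal N_p=p\,\mathcal N\oplus(1-p)\mathcal Z,$$
where $\mathcal Z$ measures each input in the computational basis and gives Charlie both outcomes. For maximally entangled control states, $\mathcal Z$ contributes zero to each constraint of Definition 4.1. So for large $m$ a single-letter pentagon of $\mathcal N_p$ contains $(pg/2,pg/2)$.

**Proposition 6.4.** Let $\ell\ge1$, $0<p\le1$ and $p(\ell-1)\le\frac12$. Put
$$\Delta=p\ell+2m\ell(\ell-1)p^2.$$
Every layered scheme for $\mathcal N_p^{\otimes\ell}$ with $\Lambda+\Delta\le pm/9600$ has total rate at most $\Delta$.

For $p=\ell=1$, this says that a loan of $m/9600-1$ ebits yields at most one qubit, although $R_{\rm joint}\ge m/10-O(1)$. For longer blocks we obtain the following.

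**Theorem 6.5.** For every $\ell\ge1$ and $R,\delta>0$ there is a two-sender channel with these properties:

1. $(R,R)$ lies in one of its single-letter pentagons.
2. Every layered scheme for $\ell$ uses with loan at most $R$ has total rate at most $\delta$.

*Proof.* Take $p=m^{-2/3}$ and let $m\to\infty$. Then $pg\to\infty$, $pm\to\infty$ and $\Delta\to0$. ∎

#### 6.2.1 A Barrier for Small Layers

The next lemma shows that the two senders cannot gain much from each other until both have a large decoded part.

**Lemma 6.6 [Barrier].** Apply $\mathcal N$ to $\rho^{SA'}\otimes\tau^{TB'}$, and let $a=H(S)$ and $b=H(T)$. Then
$$I(ST\rangle C)\le-\frac{a+b}{10}+\frac{12ab}m+1.$$

*Proof.* By (1), $I(T\rangle C)\le-b/10$. It remains to bound $I(S\rangle TC)$.

Let $P$ project onto the eigenvalues of $\tau^T$ that are at least $1/r$. Its rank is at most $r$, and the weight $w$ outside it satisfies $w\le b/\log r=6b/m$.

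Pinch $T$ by $\{P,I-P\}$. This is an equal mixture of two unitaries, so it does not decrease $H(TC)$ and increases $H(STC)$ by at most 1. It thus lowers $I(S\rangle TC)$ by at most 1.

After pinching, the coherent information is an average over the two blocks, and the state of $SA'$ is $\rho$ in each. In block $P$, the channel from $A'$ to $TC$ is $\frac1{10}$-erasing. In the other block we use the trivial bound $a$. Hence
$$I(S\rangle TC)\le1-(1-w)\frac a{10}+wa\le1-\frac a{10}+\frac{12ab}m.\qquad∎$$

#### 6.2.2 Proof of Proposition 6.4

Fix a stage of decoding. Let $G\subseteq[\ell]$ be the random set of uses in which $\mathcal N$ acts. Charlie knows $G$, so $F$ is the average of its values $F_G$ for fixed $G$.

**No Active Use, or Several.** If $G$ is empty, the output is classical and $F_G\le0$. In general $F_G\le2m|G|$, since apart from classical outcomes the output is produced from $2m|G|$ qubits. Moreover
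$$\mathbb E\big[|G|\,\mathbf 1_{|G|\ge2}\big]\le\mathbb E\big[|G|(|G|-1)\big]=\ell(\ell-1)p^2.$$

**One Active Use.** Let $Y^A_{-i}$ be the outcomes of measuring all of Alice's inputs except the $i$th, and define $Y^B_{-i}$ similarly. Put
$$a_i=H(S|Y^A_{-i}),\quad b_i=H(T|Y^B_{-i}),\quad a=\sum_ia_i,\quad b=\sum_ib_i.$$
The two strings of outcomes are independent, and conditioning on them preserves the product structure between the senders. Averaging Lemma 6.6 therefore gives
$$F_{\{i\}}\le-\frac{a_i+b_i}{10}+\frac{12a_ib_i}m+1.$$
Each singleton has probability $p'=p(1-p)^{\ell-1}\in[p/2,p]$. Since $\sum_ia_ib_i\le ab$,
$$F\le p'\Big(-\frac{a+b}{10}+\frac{12ab}m\Big)+\Delta.$$
In particular,
$$\min\{a,b\}\le\frac m{240}\quad\Longrightarrow\quad F\le-\frac{p(a+b)}{40}+\Delta.\tag{5}$$

**Induction over the Layers.** We claim that $a+b\le m/240$ at every stage. Initially $a=b=0$. A new layer changes only one of $a,b$, so (5) applies after it. Together with $F\ge-\Lambda$, this gives
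$$a+b\le\frac{40(\Lambda+\Delta)}p\le\frac m{240}.$$
This proves the claim, and (5) at the last stage gives $F_k\le\Delta$. ∎

### 6.3 The QIC

In the interference channel Alice sends to Charlie and Bob sends to Damru, whose output is $D$. In [1], Alice helps Bob by having Damru decode a layer $A_0$ of hers. The single-letter form of the unassisted one-shot conditions includes
$$0\le I(A_0\rangle D),\qquad0\le Q_B\le I(B\rangle A_0D).\tag{6}$$

**Corollary 6.7.** There is a QIC with $m$-qubit inputs on which (6) forces $Q_B=0$ for every control state and split, although Bob can achieve the unassisted rate $m/2-O(\log m)$.

*Proof.* Give Damru the output of the two-sender channel of Theorem 6.3(b), and give Charlie nothing. Conditions (6) describe an unassisted layered scheme, so $Q_B=0$. For maximally entangled control states, $I(A\rangle D)$ and $I(B\rangle D)$ are negative. Both individual constraints of the pentagon therefore exceed $g$, and $(0,g)$ is in the capacity region when $g>0$. ∎

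**Remark 6.8.** The first condition of (6) cannot simply be dropped, although the asymptotic QIC theorem at the end of [1] is stated without it. Let Alice have two input qubits. Send one to Charlie, measure the other with Bob's qubit in the Bell basis, and give Damru the outcome. Use EPR control states, with $A_0$ the reference of her measured qubit and $A_1$ the other reference. This split lies on a splitting scheme in the sense of [1], since isometries form a path-connected set. Then
$$H(A_1)=I(A_1\rangle C)=H(B)=I(B\rangle A_0D)=1.$$
The stated region thus approaches $(Q_A,Q_B)=(1,1)$ without assistance. But Damru's output is classical, so $Q_B=0$.

## 7 Asymptotic IID Analysis

We return to the Bell channel, now with $0<q<\frac12$, and put $\gamma=1-2q$. **Throughout this section each sender's control state is $n$ EPR pairs.** By (3), its pentagon is $n$ times the capacity region. The splitting isometries may act collectively on all $n$ references. Some restriction on the control state is needed here, since a good code could itself be used as the control state.

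**Theorem 7.1.** With this control state, every $k$-layer scheme for $\mathcal B_q^{\otimes n}$ satisfies
$$F_k\le(\gamma^{1-k}-1)\Lambda.$$
Conversely, for every $k\ge2$ there is a $k$-layer scheme with $F_k=2qn$ and
$$\Lambda\le\frac{2qn}{\gamma^{1-k}-1}+1.$$

For fixed $q$, a bounded number of layers thus needs a linear loan to reach any positive rate per use. With a loan of order $\sqrt n$, as in [1], $\Theta(\log n)$ layers are necessary and sufficient.

Now regard $\mathcal B_q^{\otimes n}$ as a single channel. If Alice and Bob hold $E_A$ and $E_B$ ebits, the one-shot QMAC theorem of [1] requires in particular
$$-E_A\le I^\epsilon_{\min}(A_0\rangle C),\qquad-E_B\le I^\epsilon_{\min}(B\rangle A_0C),\tag{7}$$
where $\epsilon$ is its smoothing parameter.

**Corollary 7.2.** With this control state, for every isometry $A\to A_0A_1$ and every $\epsilon\le\frac12$, conditions (7) imply
$$2E_A+\gamma E_B\ge\gamma^2n-O(\epsilon n+1).$$

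Hence, for sufficiently small fixed $\epsilon$ and large $n$, that theorem gives no unassisted rate pair at this control state, whatever the split. Simultaneous decoding with the same control state sends $2qn-o(n)$ qubits [5].

Both statements rest on the following lemma.

**Lemma 7.3.** If $S$ is any part of Alice's reference after splitting, then $I(S:C)\le q\,I(S:A'_{[n]})$. The same holds for Bob.

*Proof.* Let $G$ be the set of uses in which the identity acts. Given $G$, Bob's delivered qubits and the Bell outcomes are uniform and independent of $SA'_G$. Thus $I(S:C)=\mathbb E\,I(S:A'_G)$. Alice's input qubits are mutually independent, so
$$I(S:A'_G)=\sum_{i\in G}I(A'_i:SA'_{G\cap[i-1]})\le\sum_{i\in G}I(A_i':SA'_{[i-1]}).$$
Each $i$ belongs to $G$ with probability $q$, and the last sum taken over all $i$ equals $I(S:A'_{[n]})$. ∎

*Proof of Theorem 7.1.* **The Lower Bound on the Loan.** Let $a=H(S)$ and $b=H(T)$. Lemma 7.3 gives $I(S\rangle C)\le2qa-a=-\gamma a$. Also $I(T\rangle SC)\le b$. By the chain rule and symmetry, at every stage
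$$-\Lambda\le F\le\min\{b-\gamma a,\ a-\gamma b\}.\tag{8}$$
Let $M_j=\max\{a,b\}$ at stage $j$. One of $a,b$ is unchanged by layer $j$, so (8) gives $M_j\le(M_{j-1}+\Lambda)/\gamma$. Since $M_0=0$,
$$M_{k-1}\le\frac{\gamma^{1-k}-1}{1-\gamma}\,\Lambda.$$
At the last stage, (8) gives $F_k\le(1-\gamma)\min\{a,b\}\le(1-\gamma)M_{k-1}$.

**The Matching Scheme.** Put $n_k=n$ and
$$n_j=\Big\lfloor n\,\frac{\gamma^{-j}-1}{\gamma^{1-k}-1}\Big\rfloor\qquad(0\le j<k).$$
Let the senders alternate, with layer $j$ extending its owner's decoded part to the first $n_j$ reference qubits. By (3), a use contributes $2q$ if both references are decoded and $-\gamma$ if only one is. Hence
$$F_j=n_{j-1}-\gamma n_j\ge-\frac{2qn}{\gamma^{1-k}-1}-1\qquad(1\le j<k),$$
and $F_k=2qn$. ∎

*Proof of Corollary 7.2.* Let $u=I(A_0:A'_{[n]})=I(A_0:CE)$. We may take $|C|=8^n$ and $|E|=5^n$.

Apply Fact 3.5 to $A_0C$. By Uhlmann's theorem, extend the resulting state to $A_0CE$ within purified distance $\epsilon$ of the true state. Every state satisfies
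$$I(A_0\rangle C)\le I(A_0:C)-\tfrac12I(A_0:CE).$$
By Fact 3.3, the right side changes by $O(\epsilon n+1)$ on returning to the true state, regardless of $|A_0|$. Lemma 7.3 and (7) now give
$$E_A\ge\gamma u/2-O(\epsilon n+1).$$

For Bob, (3) and data processing give
$$I(B\rangle A_0C)=I(B\rangle C)+I(B:A_0|C)\le-\gamma n+I(A_0:BC)\le u-\gamma n.$$
Since $|B|=2^n$, Facts 3.3 and 3.5 yield $E_B\ge\gamma n-u-O(\epsilon n+1)$. Eliminating $u$ completes the proof. ∎

## 8 Conclusion

No choice of split makes the method of [1] as strong as simultaneous decoding for unassisted quantum communication. Its single-letter sum rate can fall short by $(K-1)m/2-O(\log(Km))$, and never by more than $(K-1)m/2$. No fixed block length or loan removes the gap for all channels. With maximally entangled control states, the recycling of entanglement in [1] cannot be replaced by a bounded number of layers and a sublinear loan.

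We have not determined whether the logarithmic term in Theorem 6.3 is necessary, or the exact order of the worst-case loss as a function of the block length.

## References

[1] S. Chakraborty, A. Nema, P. Sen. Novel one-shot inner bounds for unassisted fully quantum channels via rate splitting. arXiv:2102.01766.

[2] A. Grant, B. Rimoldi, R. Urbanke, P. Whiting. Rate-splitting multiple access for discrete memoryless channels. *IEEE Trans. Inf. Theory* 47, 2001.

[3] J. Yard, P. Hayden, I. Devetak. Capacity theorems for quantum multiple access channels: classical-quantum and quantum-quantum capacity regions. arXiv:quant-ph/0501045.

[4] M. Horodecki, J. Oppenheim, A. Winter. Quantum state merging and negative information. arXiv:quant-ph/0512247.

[5] P. Colomer, A. Winter. Decoupling by local random unitaries without simultaneous smoothing, and applications to multi-user quantum information tasks. arXiv:2304.12114.

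[6] P. Sen. Fully smooth one shot multipartite covering and decoupling of quantum states via telescoping. arXiv:2410.17893.

[7] N. Dutil. Multiparty quantum protocols for assisted entanglement distillation. PhD thesis, arXiv:1105.4657.

[8] S. Karumanchi, S. Mancini, A. Winter, D. Yang. Quantum channel capacities with passive environment assistance. arXiv:1407.8160.

[9] T. Cubitt, D. Elkouss, W. Matthews, M. Ozols, D. Pérez-García, S. Strelchuk. Unbounded number of channel uses may be required to detect quantum capacity. *Nature Communications* 6, 6739, 2015.

[10] P. Hayden, D. Leung, A. Winter. Aspects of generic entanglement. *Commun. Math. Phys.* 265, 2006.

[11] D. Yang, J. Eisert. Entanglement combing. arXiv:0907.4757.

[12] M. Berta, M. Christandl, R. Colbeck, J. Renes, R. Renner. The uncertainty principle in the presence of quantum memory. *Nature Physics* 6, 2010.

[13] M. Christandl, A. Winter. Uncertainty, monogamy, and locking of quantum correlations. *IEEE Trans. Inf. Theory* 51, 2005.

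[14] A. Winter. Tight uniform continuity bounds for quantum entropies. *Commun. Math. Phys.* 347, 2016.

[15] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[16] M. Tomamichel. *Quantum Information Processing with Finite Resources*. Springer, 2016.

## A Appendix: Proof of Proposition 6.1

Let $d=2^m$ and $L=\kappa\epsilon^{-2}K^2dr$, where $\kappa$ is a large absolute constant. If $d^K<L$, the channel with trivial output has both properties. Otherwise choose powers of two $|C|,|E|$ with
$$|C||E|=d^K,\qquad L\le|E|/|C|<4L.$$
Let $V:A'_{[K]}\to CE$ be a Haar random unitary, and put $\mathcal M_0(\rho)=\operatorname{Tr}_EV\rho V^\dagger$. For maximally entangled control states,
$$I(A_{[K]}\rangle C)=\log|C|-\log|E|\ge-\log(4L),$$
which is the bound in property 2.

Let $|\Gamma\rangle=\sum_x|x\rangle^{A_{[K]}}|x\rangle^{A'_{[K]}}$, and let $J=\mathcal M_0(|\Gamma\rangle\langle\Gamma|)$ be the Choi operator. For $i\ne j$, consider the vectors
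$$v=(W_1\otimes\dots\otimes W_K\otimes I^C)\,\xi.$$
Here $W_i=I$, the map $W_j:\mathbb C^r\to\mathbb C^d$ is a contraction, the other $W$'s are contractions $\mathbb C\to\mathbb C^d$, and $\xi\in\mathbb C^d\otimes\mathbb C^r\otimes C$ has norm at most 1. Let $s$ be the supremum, over all $i,j$ and all these vectors, of the absolute value of
$$\Psi(v)=|C|\,\langle v|J|v\rangle-\|v\|^2.$$
We show that $s\le\epsilon$ for some $V$.

**Concentration.** For fixed $v$, the function
$$f(V)=\big\|(\langle v|\otimes I^E)(I\otimes V)|\Gamma\rangle\big\|=\sqrt{\langle v|J|v\rangle}$$
is 1-Lipschitz, and $\mathbb Ef^2=\|v\|^2/|C|$. Fact 3.4 gives $\operatorname{Var}f=O(1/(|C||E|))$. For large $\kappa$, it follows that $\mathbb Ef$ is within $\epsilon/(12\sqrt{|C|})$ of $\|v\|/\sqrt{|C|}$. A second use of Fact 3.4 gives
$$\big|\sqrt{|C|}\,f-\|v\|\big|\le\epsilon/6,\qquad\text{and hence}\qquad|\Psi(v)|\le\epsilon/2,$$
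except with probability $2\exp(-\Omega(\epsilon^2|E|))$.

**Derandomisation.** The vector $v$ has $K$ free arguments, namely $\xi$ and $K-1$ contractions. Each ranges over the unit ball of a real normed space of dimension at most $2dr|C|$. Each such ball has a $1/(8K)$-net of size at most $(1+16K)^{2dr|C|}$. Including the choice of $i,j$, there are $\exp(O(K^2dr|C|))$ combinations of net points. Since $\epsilon^2|E|\ge\kappa K^2dr|C|$, some $V$ satisfies $|\Psi|\le\epsilon/2$ at all of them.

With the other arguments fixed, $\Psi$ is a real quadratic form in each argument. By polarisation, the associated symmetric bilinear form has norm at most $2s$. Moving one argument to a nearest net point therefore changes $\Psi$ by at most $2s\cdot2\cdot\frac1{8K}=\frac s{2K}$. Moving all $K$ arguments gives $s\le\epsilon/2+s/2$, so $s\le\epsilon$.

**The Mixture.** By linearity, it suffices to prove property 1 when $\tau$ and the remaining inputs are pure. Write $\Gamma_j$ for the factor of $\Gamma$ belonging to sender $j$. Since $|T|\le r$, we have $|\tau\rangle=(NW_j^\dagger\otimes I)|\Gamma_j\rangle$ for an isometry $W_j:\mathbb C^r\to\mathbb C^d$ and a map $N:\mathbb C^r\to T$ with $NN^\dagger=\tau^T$. The remaining pure inputs correspond in the same way to unit vectors.

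Let $W$ be the tensor product of these isometries. The Choi operator of the channel from $A'_i$ to $TC$ is $NW^\dagger JWN^\dagger$. Since $s\le\epsilon$, we have $W^\dagger JW\ge(1-\epsilon)I/|C|$, and so
$$NW^\dagger JWN^\dagger\ge(1-\epsilon)\,I^{A_i}\otimes\tau^T\otimes\pi^C.$$
The difference of the two sides is the Choi operator of $\epsilon$ times a channel. This is property 1.

**Symmetrisation.** Finally, let $\mathcal M$ permute the inputs uniformly at random, apply $\mathcal M_0$, and give the permutation to the receiver. Property 1 and the joint coherent information are preserved, and $I(A_U\rangle A_{U^c}C)$ now depends only on $|U|$. ∎
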